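# A short complexity proof for a multi-parametric kernel interior-point algorithm for the $P_*(\kappa)$-horizontal linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration bounds of Bouafia and Yassine for their kernel-based algorithm for the $P_*(\kappa)$-horizontal linear complementarity problem. As in their work, the algorithm starts from a strictly feasible point near the central path. We write a damped Newton step as a gradient step on the barrier function, followed by a correction whose cost is controlled by the first derivative of the kernel. No eligibility condition, exponential convexity or inverse function is needed. With the original step size and parameter choices, we recover the bounds $O\big((1+2\kappa)\sqrt n\,\log n\,\log\frac n\epsilon\big)$ for large updates and $O\big((1+2\kappa)\sqrt n\log\frac n\epsilon\big)$ for small updates. With a longer explicit step, the same proof improves the first bound to $O\big((\kappa+\log n)\sqrt n\log\frac n\epsilon\big)$.

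**Mathematics Subject Classification.** 90C33, 90C51.

**Keywords.** Horizontal linear complementarity problem, kernel function, interior-point method, large and small updates, iteration bound.

## 1. Introduction

Given $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $x,y\in\mathbb R^n$ such that

$$-Mx+Ny=q,\qquad xy=0,\qquad x,y\ge0. \tag{1}$$

We assume that $(M,N)$ has the $P_*(\kappa)$ property for some $\kappa\ge0$. This property goes back to Kojima *et al.* [5] and reads

$$-M\xi+N\eta=0\quad\Longrightarrow\quad \xi^T\eta\ \ge\ -4\kappa\sum_{i:\ \xi_i\eta_i\ge0}\xi_i\eta_i. \tag{2}$$

In 2001, Peng *et al.* [8] proved the large-update bound $O(\sqrt n\log n\log\frac n\epsilon)$ for linear optimization, simplifying their analysis by concentrating on one method. Their general theory is presented in [9]. In 2004, Bai *et al.* [1] gave a scheme that covers all *eligible* kernel functions.

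In 2009, Wang and Bai [11] carried this type of analysis over to $P_*(\kappa)$-HLCP. In 2010, Lesaja and Roos [6] and El Ghami and Steihaug [4] treated whole classes of kernels for $P_*(\kappa)$ linear complementarity problems.

In 2023, Bouafia and Yassine [2] applied the scheme to the kernel

$$\psi(t)=2(t^2-1)-2\log t+\frac1a\sum_{j=1}^m\big(t^{-p_j}-1\big)+\frac{t^{-a}-1}{a},\qquad p_j>0,\quad a=\sum_{j=1}^mp_j. \tag{3}$$

Their main result is the explicit iteration bound [2, (33)], together with its large- and small-update consequences. Its proof takes sixteen lemmas and imports further results from [1, 6, 9, 10].

Recently, Ma *et al.* [7] gave a simple analysis of a short-step method for $P_*(\kappa)$ linear complementarity problems, and a more elaborate one that improves the dependence on $\kappa$. Their method uses a narrow neighborhood and a different direction, so their results do not cover the algorithm of [2].

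In this paper we prove the main result of [2] from four elementary lemmas, for all $p_j>0$ and with a smaller constant. The proof rests on the identity

$$v_+^2=u^2-w^2.$$

Here $v_+$ is the new scaled iterate, $u$ is an ordinary gradient step on the barrier function, and $w$ is small by (2). Taylor's formula gives the gain at $u$, and one integration gives the loss between $u$ and $v_+$. Since $\kappa$ enters only the loss, the proof also allows a longer step, for which the large-update factor $(1+2\kappa)\log n$ becomes $\kappa+\log n$.

Several ingredients are known. The identity is standard for full Newton steps close to the central path; see Darvay [3] and Wang *et al.* [12]. Lemma 3 is a form of the usual $P_*(\kappa)$ estimate from [5]. The steepest-descent interpretation of the direction, the lower bound on the scaled iterate in terms of the gradient norm, and the use of a power of the barrier to count iterations come from Peng *et al.* [8, 9]. Most inequalities in Lemma 1 have counterparts in [2]. Our contribution is to use the identity for damped steps at any distance from the central path, in place of the eligible-kernel scheme, and to treat the update of $\mu$ one coordinate at a time. No cited result is used in the proofs.

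Section 2 recalls the algorithm. Section 3 gives the required properties of the kernel and the barrier. Section 4 analyzes one inner iteration, and Section 5 derives the iteration bounds. Section 6 compares the proof with the earlier one.

Products, quotients and powers of vectors are componentwise. We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. A pair $(x,y)$ is *strictly feasible* if $-Mx+Ny=q$ and $x,y>0$.

## 2. The interior-point algorithm for $P_*(\kappa)$-HLCP

For a strictly feasible pair $(x,y)$ and $\mu>0$, put

$$v=\sqrt{\frac{xy}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \sigma=\|\nabla\Psi(v)\|.$$

In the notation of [2], $\sigma=2\delta(v)$. The search direction solves

$$-M\Delta x+N\Delta y=0,\qquad y\Delta x+x\Delta y=-\mu v\nabla\Psi(v). \tag{4}$$

With $d_x=v\Delta x/x$ and $d_y=v\Delta y/y$, the second equation becomes

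$$d_x+d_y=-\nabla\Psi(v). \tag{5}$$

A step of size $\alpha$ leads to

$$x_+=x+\alpha\Delta x=\frac xv(v+\alpha d_x),\qquad y_+=y+\alpha\Delta y=\frac yv(v+\alpha d_y). \tag{6}$$

The algorithm is shown in Figure 1. The start used in [2] is the case $x^0=y^0=e$, $\mu^0=1$.

```
Input: τ ≥ 1, 0 < θ < 1, ε > 0, μ⁰ > 0, and a strictly feasible
       pair (x⁰, y⁰) with Ψ(√(x⁰y⁰/μ⁰)) ≤ τ.

(x, y, μ) := (x⁰, y⁰, μ⁰)
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ
    while Ψ(√(xy/μ)) > τ do              (inner iteration)
        solve (4) and choose a step size α
        (x, y) := (x + αΔx, y + αΔy)
```

**Figure 1.** The algorithm.

We use the constants

$$\gamma=\frac{a+2}{2a+2}\in\Big(\frac12,1\Big),\qquad A=a+8+16\kappa,\qquad B=(1+2\kappa)\,\frac{b^2+a^2+5a}{a},$$

where $b^2=\sum_jp_j^2\le a^2$, and the two step sizes

$$\widetilde\alpha=\frac1{B\,(2\sigma+4)^{2\gamma}},\qquad \widehat\alpha=\frac1{A\,(\sigma+1)^{2\gamma}}.$$

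The first is the default step size [2, (31)]. We have $\widetilde\alpha\le\widehat\alpha$, because $(2\sigma+4)^{2\gamma}\ge2(\sigma+1)^{2\gamma}$ and $2B\ge2(1+2\kappa)(a+5)\ge A$.

## 3. Properties of the kernel function and the barrier function

Differentiating (3) gives

$$
\begin{aligned}
\psi'(t)&=4t-2t^{-1}-\sum_{j=1}^m\frac{p_j}{a}\,t^{-p_j-1}-t^{-a-1},\\
\psi''(t)&=4+2t^{-2}+\sum_{j=1}^m\frac{p_j}{a}(p_j+1)\,t^{-p_j-2}+(a+1)\,t^{-a-2}.
\end{aligned}
$$

The weights $p_j/a$ sum to $1$, so $\psi(1)=\psi'(1)=0$. Also $\psi''\ge4$. In particular, $\psi$ is nonnegative and decreases on $(0,1]$.

**Lemma 1.** *Let $0<r\le1$. Then*

$$2(t-1)^2\le\psi(t)\le\tfrac18\psi'(t)^2,\qquad t>0, \tag{7}$$

$$\psi''(t)\le2(a+4)\,r^{-a-2}\quad\text{and}\quad-\psi'(t)\le4r^{-a-2}\,t,\qquad t\ge r, \tag{8}$$

$$-\psi'(t)\ge t^{-a-1}-1,\qquad 0<t\le1, \tag{9}$$

$$\psi(t)\le\min\big\{2(t^2-1),\ (a+4)(t-1)^2\big\},\qquad t\ge1. \tag{10}$$

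*Proof.* For (7), use Taylor's formula with $\psi''\ge4$. Expanding at $1$ gives the lower bound. Expanding at $t$ gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+2(1-t)^2\ge\psi(t)-\tfrac18\psi'(t)^2.$$

For (8), note that $p_j\le a$, and that $t^{-k}\le r^{-a-2}$ whenever $t\ge r$ and $0\le k\le a+2$. The coefficients of $\psi''(t)$ sum to at most $2a+8$, and the positive coefficients of $-\psi'(t)/t$ sum to $4$.

For (9), $t\le1$ gives $-\psi'(t)\ge-4+2+1+t^{-a-1}$.

For (10), every term of (3) after the first is nonpositive when $t\ge1$. The second bound follows from Taylor's formula at $1$ and (8) with $r=1$. $\square$

The next lemma bounds the barrier after $\mu$ is reduced.

**Lemma 2.** *If $\Psi(v)\le\tau$ and $0<\theta<1$, then*

$$\Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le L:=\frac{\min\big\{2\theta n+4\sqrt{\tau n}+2\tau,\ \ (a+4)(\theta\sqrt n+\sqrt\tau)^2\big\}}{1-\theta}. \tag{11}$$

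*Proof.* Put $\beta=1/\sqrt{1-\theta}$ and $s_i=\sqrt{\psi(v_i)}$. By (7), $v_i\le1+s_i$. We claim that

$$\psi(\beta v_i)\le\beta^2\min\big\{2(\theta+2s_i+s_i^2),\ (a+4)(\theta+s_i)^2\big\}.$$

If $\beta v_i\le1$, this holds because $\psi(\beta v_i)\le\psi(v_i)=s_i^2$. If $\beta v_i>1$, it follows from (10), since

$$\beta^2v_i^2-1\le\beta^2(\theta+2s_i+s_i^2),\qquad \beta v_i-1\le\beta\big(1+s_i-\sqrt{1-\theta}\big)\le\beta(\theta+s_i).$$

Now sum over $i$, using $\sum_i s_i^2\le\tau$ and $\sum_i s_i\le\sqrt{\tau n}$. $\square$

## 4. Analysis of an inner iteration

In this section $(x,y)$ is strictly feasible and $\mu>0$ is fixed.

**Lemma 3.** *If $-M\Delta x+N\Delta y=0$, then*

$$\|d_x-d_y\|^2\le(1+4\kappa)\|d_x+d_y\|^2.$$

*Consequently, (4) has exactly one solution.*

*Proof.* We have $d_xd_y=\Delta x\Delta y/\mu$ and $4d_xd_y\le(d_x+d_y)^2$. Hence (2) gives $-4d_x^Td_y\le4\kappa\|d_x+d_y\|^2$. Adding $\|d_x+d_y\|^2$ to both sides proves the inequality. In particular, $d_x+d_y=0$ forces $d_x=d_y=0$, so the square system (4) is nonsingular. $\square$

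The following lemma is the core of the proof.

**Lemma 4.** *If $0<\alpha\le\widehat\alpha$, then $(x_+,y_+)$ is strictly feasible, and $v_+=\sqrt{x_+y_+/\mu}$ satisfies*

$$\Psi(v_+)\le\Psi(v)-\tfrac14\alpha\sigma^2.$$

*Proof.* Put

$$r=(\sigma+1)^{-1/(a+1)}\le1,\qquad H=r^{-a-2}=(\sigma+1)^{2\gamma}=\frac{\sigma+1}r.$$

The hypothesis says that $\alpha AH\le1$, and so $\alpha\sigma\le r/A$. Every $v_i$ is at least $r$, since for $v_i<1$ inequality (9) gives $v_i^{-a-1}\le\sigma+1$. Define

$$u=v-\frac\alpha2\nabla\Psi(v),\qquad w=\frac\alpha2(d_x-d_y).$$

By (5), $v+\alpha d_x=u+w$ and $v+\alpha d_y=u-w$.

*From $v$ to $u$.* By (8), $\psi''\le2(a+4)H$ on $[r,\infty)$. Therefore

$$|u_i-v_i|=\frac\alpha2\,|\psi'(v_i)-\psi'(1)|\le\alpha(a+4)H\,|v_i-1|\le|v_i-1|.$$

As $\psi'(v_i)$ has the sign of $v_i-1$, the number $u_i$ lies between $v_i$ and $1$. Thus $u_i\ge r$, and Taylor's formula yields

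$$\Psi(u)\le\Psi(v)-\frac12\alpha\sigma^2+\frac{a+4}4H\alpha^2\sigma^2. \tag{12}$$

*From $u$ to $v_+$.* By Lemma 3, and because $A\ge1+4\kappa$ and $A\ge a+2$,

$$\|w\|^2\le\frac{1+4\kappa}4\alpha^2\sigma^2\le\frac{(1+4\kappa)r^2}{4A^2}\le\frac{r^2}{a+2}. \tag{13}$$

Hence $|w_i|<r\le u_i$, so $u\pm w>0$. By (4) and (6), the new pair is strictly feasible and $v_+^2=u^2-w^2$. It follows that

$$u_i\ \ge\ v_{+i}\ \ge\ r_1:=r\Big(1-\frac1{a+2}\Big)^{1/2}.$$

Bernoulli's inequality gives $\big(1-\frac1{a+2}\big)^{(a+2)/2}\ge\frac12$, that is, $r_1^{-a-2}\le2H$. So (8), applied with $r_1$, gives $-\psi'(t)\le8Ht$ for $t\ge r_1$. Integrating and using (13), we get

$$\Psi(v_+)-\Psi(u)\le\sum_{i=1}^n\int_{v_{+i}}^{u_i}8Ht\,dt=4H\|w\|^2\le(1+4\kappa)H\alpha^2\sigma^2. \tag{14}$$

Since $(a+4)+4(1+4\kappa)=A$, adding (12) and (14) gives

$$\Psi(v_+)-\Psi(v)\le-\frac12\alpha\sigma^2+\frac14AH\alpha^2\sigma^2\le-\frac14\alpha\sigma^2.\qquad\square$$

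## 5. Complexity of the algorithm

### 5.1. Total iteration bound

**Theorem 1.** *Let $(M,N)$ satisfy (2), and let $p_1,\dots,p_m>0$. Run the algorithm with input as in Figure 1 and $\epsilon<n\mu^0$, choosing any $\alpha\in[\widetilde\alpha,\widehat\alpha]$ in each inner iteration. Then all iterates are strictly feasible, and the total number of inner iterations is at most*

$$\frac{48B}{\gamma}\,L^{\gamma}\,\Big\lceil\frac1\theta\log\frac{n\mu^0}\epsilon\Big\rceil, \tag{15}$$

*with $L$ as in (11). If $\alpha=\widehat\alpha$ throughout, then $48B$ may be replaced by $8A$. The final pair satisfies $x^Ty<\big(1+\sqrt{\tau/n}\big)^2\epsilon$.*

*Proof.* By Lemmas 3 and 4, every step is well defined and preserves strict feasibility.

At the start of an inner iteration, $\Psi(v)>\tau\ge1$, so (7) gives $\sigma^2\ge8\Psi(v)>8$. Hence $(2\sigma+4)^2\le12\sigma^2$ and $(\sigma+1)^2\le2\sigma^2$. Since $\gamma<1$, we obtain $\alpha\ge1/(C\sigma^{2\gamma})$, where $C=12B$ in general and $C=2A$ if $\alpha=\widehat\alpha$. By Lemma 4,

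$$\Psi(v)-\Psi(v_+)\ge\frac{\sigma^{2(1-\gamma)}}{4C}\ge\frac{\Psi(v)^{1-\gamma}}{4C}.$$

The concavity of $z\mapsto z^\gamma$ now gives

$$\Psi(v_+)^\gamma\le\Psi(v)^\gamma-\gamma\,\Psi(v)^{\gamma-1}\big(\Psi(v)-\Psi(v_+)\big)\le\Psi(v)^\gamma-\frac\gamma{4C}.$$

By Lemma 2, the nonnegative quantity $\Psi^\gamma$ is at most $L^\gamma$ after each update of $\mu$. So each outer iteration contains at most $4CL^\gamma/\gamma$ inner iterations.

After $k\ge1$ outer iterations, $n\mu=n\mu^0(1-\theta)^k<n\mu^0\exp(-k\theta)$. There are therefore at most $\lceil\theta^{-1}\log(n\mu^0/\epsilon)\rceil$ outer iterations, which proves both bounds.

At termination $n\mu<\epsilon$, and $\|v-e\|^2\le\Psi(v)\le\tau$ by (7). Thus $x^Ty=\mu\|v\|^2\le\mu(\sqrt n+\sqrt\tau)^2<(1+\sqrt{\tau/n})^2\epsilon$. $\square$

**Remark 1.** For $\mu^0=1$, the bound (15) reads

$$\frac{48(1+2\kappa)(b^2+a^2+5a)(2a+2)}{(a+2)a}\;L^{\frac{a+2}{2a+2}}\,\Big\lceil\frac1\theta\log\frac n\epsilon\Big\rceil.$$

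This is [2, (33)] with $48$ in place of $64$, and with the rounding of the number of outer iterations made explicit. The two expressions in (11) are exactly the two values of $(\Psi_M)_0$ used in [2] for large and small updates.

### 5.2. Large- and small-update methods

**Corollary 1.** *In the setting of Theorem 1, let $\mu^0=1$ and $\epsilon\le n/2$.*

*(i) Let $\tau=O(n)$ and let $\theta\in(0,1)$ be constant. The number of inner iterations is*

$$O\Big((1+2\kappa)(a+1)\,n^{\frac{a+2}{2a+2}}\log\frac n\epsilon\Big).$$

*For $n\ge8$ and $a=\frac12\log n-1$, this is $O\big((1+2\kappa)\sqrt n\,\log n\,\log\frac n\epsilon\big)$.*

*(ii) If $\alpha=\widehat\alpha$ throughout, the two bounds in (i) improve to*

$$O\Big((1+\kappa+a)\,n^{\frac{a+2}{2a+2}}\log\frac n\epsilon\Big)\qquad\text{and}\qquad O\Big((\kappa+\log n)\sqrt n\,\log\frac n\epsilon\Big).$$

*(iii) Let $\tau=O(1)$, $a=O(1)$ and $\theta=\Theta(1/\sqrt n)$, with $\theta$ bounded away from $1$. The number of inner iterations is $O\big((1+2\kappa)\sqrt n\log\frac n\epsilon\big)$.*

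*Proof.* We have $\frac12<\gamma<1$ and $B\le(1+2\kappa)(2a+5)$. Since $\epsilon\le n/2$, the rounding in (15) costs at most a constant factor.

In (i) and (ii), the first expression in (11) gives $L=O(n)$. If $a=\frac12\log n-1$, then $\gamma=\frac12+\frac1{\log n}$, so $n^\gamma=\exp(1)\sqrt n$.

In (iii), the second expression in (11) gives $L=O(1)$, and $1/\theta=O(\sqrt n)$. $\square$

In Section 5.1 of [2], the factor $a+1$ in (i) is written as $a$. The two forms agree when $a$ is bounded away from zero. For small $a$, the explicit bound [2, (33)] also gives $a+1$.

## 6. Concluding remarks

We have proved the iteration bounds of [2] for the same kernel, direction and default step size. The table shows what replaces each part of the eligible-kernel scheme [1, 6, 11] as it is carried out in [2].

| Task | Eligible-kernel scheme | This paper |
|---|---|---|
| Kernel properties | Termwise bounds, eligibility conditions involving $\psi'''$, and [1, Lemma 2.4] | Termwise bounds on $\psi$, $\psi'$ and $\psi''$ |
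| Update of $\mu$ | The inverse of $\psi$ and the extremal result [1, Theorem 3.2] | One scalar inequality, summed over the coordinates |
| Step size and decrease | Exponential convexity, two majorants, the inverse of $-\psi'/2$, [6, Lemmas 5.6–5.7] and [9, Lemma 1.3.3] | The identity $v_+^2=u^2-w^2$, Taylor's formula and one integral |
| Inner iteration count | The recursion lemma [9, Lemma 1.3.2] | The same idea, written as one tangent-line inequality |

The curvature of the kernel is charged only to the gradient step (12), and $\kappa$ only to the correction (14). This is why $a$ and $\kappa$ are added in the constant $A$, whereas they are multiplied in $B$. The resulting improvement concerns this large-update algorithm. It does not improve on the bounds known for short-step methods [7, 12].

## References

[1] Y.Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.* **15** (2004) 101–128.

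[2] M. Bouafia and A. Yassine, An efficient multi parametric kernel function for large and small-update methods interior point algorithm for $P_*(\kappa)$-horizontal linear complementarity problem. *RAIRO-Oper. Res.* **57** (2023) 1599–1616.

[3] Zs. Darvay, New interior point algorithms in linear programming. *Adv. Model. Optim.* **5** (2003) 51–92.

[4] M. El Ghami and T. Steihaug, Kernel-function based primal-dual algorithms for $P_*(\kappa)$ linear complementarity problems. *RAIRO-Oper. Res.* **44** (2010) 185–205.

[5] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer, Berlin (1991).

[6] G. Lesaja and C. Roos, Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems. *SIAM J. Optim.* **20** (2010) 3014–3039.

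[7] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems. Preprint, arXiv:2611.07815 (2026).

[8] J. Peng, C. Roos and T. Terlaky, A new and efficient large-update interior-point method for linear optimization. Report, TU Delft and McMaster University (2001), available at Optimization Online.

[9] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*. Princeton University Press, Princeton (2002).

[10] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. Wiley, Chichester (1997).

[11] G.Q. Wang and Y.Q. Bai, Polynomial interior-point algorithms for $P_*(\kappa)$ horizontal linear complementarity problem. *J. Comput. Appl. Math.* **233** (2009) 248–263.

[12] G.Q. Wang, X.J. Fan, D.T. Zhu and D.Z. Wang, New complexity analysis of a full-Newton step feasible interior-point algorithm for $P_*(\kappa)$-LCP. *Optim. Lett.* **9** (2015) 1105–1119.
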